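# Concurrent Multitask Linear Bandits on a Common Action Set: $d^{5/2}$ Tasks Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ linear bandits played concurrently on an arbitrary known action set in $\mathbb R^d$, with parameters in an unknown $k$-dimensional subspace. For every fixed $k$ and small $\epsilon$, the minimax number of rounds needed to find actions that are $\epsilon$-optimal on average over the tasks is $\widetilde\Theta\big((1+d^2/M+d^{5/4}/\sqrt M)/\epsilon^2\big)$. For general $k$, our bounds differ by at most $k^{1/4}$ and logarithms. For $k=1$, we also show that the minimax regret over $T$ rounds is $\widetilde\Theta\big((M+d\sqrt M+M^{3/4}d^{5/8})\sqrt T\big)$. Both the known upper bound and the known lower bound are therefore loose in this setting. No task diversity or curvature is assumed.

## 1 Introduction

Related decision problems often depend on the same few features, and learning them together should be cheaper than learning each alone. Multitask linear bandits are the basic model for measuring this saving (Yang et al., 2021). An agent plays $M$ bandits for $T$ rounds, and their $d$-dimensional parameters lie in a common subspace of dimension $k$.

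The known regret lower bound is $\Omega(Mk\sqrt T+d\sqrt{kMT})$. For general action sets, Hu et al. (2021) proved the upper bound $\widetilde O(M\sqrt{dkT}+d\sqrt{kMT})$ and left the gap open. Yang et al. (2022) attained the lower bound on the Euclidean ball with diverse tasks. The two bounds make different predictions about other action sets. For fixed $k$, the lower bound suggests that $d^2$ tasks are as good as knowing the representation. The upper bound loses a factor $\sqrt d$ however many tasks there are.

In this work, we determine the answer when the tasks share a fixed action set. We start from the approach of Ishfaq et al. (2024) to offline reinforcement learning: pool all tasks in one maximum likelihood fit, and control only the task-averaged error. That error has a shared part and a per-task part. In linear bandits, transferring it from an exploratory distribution to every action multiplies both parts by $d$. We alternate pooled estimation with new measurements so that the per-task part escapes this factor.

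**Our contributions.** Define
$$L_-^2=k^2+\frac{kd^2}{M}+\frac{k\,d^{5/4}}{\sqrt M},\qquad L_+^2=k^2+\frac{kd^2}{M}+\frac{(kd)^{5/4}}{\sqrt M}.$$

- We give an algorithm that finds actions with average suboptimality $\epsilon$ in $\widetilde O(L_+^2/\epsilon^2+kd)$ rounds, on every compact action set.
- We prove lower bounds of $\widetilde\Omega(L_-/\sqrt T)$ on average suboptimality and $\widetilde\Omega(ML_-\sqrt T)$ on regret. They hold for a single action set known in advance. For fixed $k$, matching the sample complexity of a known representation therefore takes $d^{5/2}$ tasks, up to logarithms.
- For $k=1$, we give a matching upper bound on cumulative regret.

## 2 Preliminary

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_V$ for the orthogonal projector onto $V$. The vector $g$ is standard Gaussian, and $C$ denotes absolute constants. Tildes hide powers of logarithms of the problem parameters.

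**Multitask linear bandits.** The agent knows $k\le\min(d,M)$ and a compact set $\mathcal A\subset\mathbb R^d$. The unknown matrix $[\theta_1,\dots,\theta_M]$ has rank at most $k$, and $|\langle a,\theta_i\rangle|\le1$ for all $a\in\mathcal A$. In each round, the agent chooses $a_{t,i}\in\mathcal A$ for every task $i$. It observes $\langle a_{t,i},\theta_i\rangle$ plus independent $N(0,1)$ noise. After $T$ rounds it recommends actions $\hat a_i$. The simple regret and the cumulative regret are
$$\mathrm{SR}=\frac1M\sum_i\max_{a\in\mathcal A}\langle a-\hat a_i,\theta_i\rangle,\qquad \mathrm{Reg}=\sum_{t,i}\max_{a\in\mathcal A}\langle a-a_{t,i},\theta_i\rangle .$$
Minimax rates are taken over the worst action set.

**Normalization.** For the upper bounds, we may assume that $\mathcal A$ spans $\mathbb R^d$. By Kiefer and Wolfowitz (1960), there are coordinates in which $|a|^2\le d$ on $\mathcal A$ and some distribution on $\mathcal A$ has second moment $I$. In these coordinates $|\theta_i|\le1$. Let $\mathcal K=\mathrm{conv}(\pm\mathcal A)$, and let $\|\cdot\|_{\mathcal K}$ be the norm with unit ball $\mathcal K$.

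### 2.1 Scans and Probes

Fix $n,N\ge1$ and put $W=\sqrt n\,[\theta_1,\dots,\theta_M]$. We use two measurements. Each plays the same actions in all tasks and adds artificial Gaussian noise to reach the stated variance exactly.

- A **scan** returns $Y=W+G$, where $G$ has independent standard Gaussian entries. By the matrix Chernoff bound, some $m=O(d\log 2d)$ actions have empirical second moment at least $I/2$. Play each $\lceil 2n/m\rceil$ times and use least squares. This takes $\widetilde O(n+d)$ rounds.
- A **probe** at $x\in\mathcal K$ returns $W^\top x+\sqrt N h$, where $h\sim N(0,I_M)$. Write $x=\sum_jc_ja_j$ with at most $d+1$ terms and $\sum_j|c_j|\le1$. Play $a_j$ for $\lceil |c_j|n/N\rceil$ rounds and combine the sample means. This takes at most $n/N+d+1$ rounds.

## 3 Pooled Estimation on a Common Action Set

### 3.1 Algorithm Design

Given $n$ and a failure probability $\delta$, let $\iota=\lceil C\log(2dMn/\delta)\rceil$ with $C$ sufficiently large. Set
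$$\gamma=(k/d)^{1/4},\quad \tau=\iota^3,\quad r=\iota^{15},\quad N=2k\iota^{14},\quad \lambda=\max\Big\{\frac r\gamma\sqrt{\frac NM},\ \frac{2r^2d}{M}\Big\}.$$
The next lemma divides the space into a part where random directions can be probed strongly and a part where the action set has small Gaussian width.

**Lemma 3.1.** There is a subspace $E$ such that
$$\mathbb E\|P_Eg\|_{\mathcal K}\le1/\gamma,\qquad \mathbb E\max_{x\in\mathcal K}\langle x,P_{E^\perp}g\rangle\le C\gamma d\log(2d).$$

The algorithm maintains two subspaces. The subspace $V\subseteq E$ shrinks until it contains little signal. The subspace $Z\subseteq\mathbb R^M$ grows until the residual $R_Z=W(I-P_Z)$ is small on every action.

**Algorithm 1.**

1. **Joint maximum likelihood.** Take a scan $Y$. Let $P_0$ project onto its top $k$ left singular vectors, so that $P_0Y$ is the joint maximum likelihood estimate. If $M\le d\iota$, return $P_0Y/\sqrt n$. Otherwise set $V=E\cap\ker P_0$ and $Z=\{0\}$.
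2. **Amplification.** Take scans $Y_0,\dots,Y_{\tau-1}$. Perform the following *run* $k\iota^{11}$ times.
   - Draw $j$ uniformly from $\{0,\dots,\iota^2-1\}$ and set $\mu=\lambda(1+1/\iota)^j$.
   - Draw $u_0\sim N(0,\iota^{22}P_V)$, and let $\mathcal C=\{p\in V:\|p\|_{\mathcal K}\le r/\gamma,\ |p|\le r\sqrt d\}$.
   - For $t=0,\dots,\tau$, let $p_t$ be the Euclidean projection of $u_t$ onto $\mathcal C$, and let $e_t=u_t-p_t$. If $t<\tau$:
     - Probe at $\sqrt{N/M}\,p_t/\mu$, obtaining $y$, and set $f_t=(I-P_Z)y/\sqrt{NM}$.
     - If $|f_t|>3$, leave the loop. Otherwise set $u_{t+1}=P_VY_tf_t+N(0,(9-|f_t|^2)P_V)$.
   - Intersect $V$ with the orthogonal complement of the vectors $e_t$. Add the vectors $f_t$ to $Z$.
3. **Pivoting.** Perform the following *epoch* $\iota$ times. Set $Z_0=Z$ and take new scans $Y,Y'$. Then, $k\iota$ times, probe an action maximizing
$$\hat q(a)=\frac{|(I-P_{Z_0})Y^\top P_{V^\perp}a|^2-(M-\dim Z_0)|P_{V^\perp}a|^2-|(P_Z-P_{Z_0})Y'^\top a|^2}{M}$$
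and add the resulting vector to $Z$.
4. **Output.** Take a new scan $Y$ and return $[\hat\theta_1,\dots,\hat\theta_M]=YP_Z/\sqrt n$.

Every probe lies in $\mathcal K$ because $\mu\ge\lambda$. There are at most $N$ probes and $\widetilde O(1)$ scans, so the algorithm uses $\widetilde O(n+kd)$ rounds. Throughout, $\dim Z\le N$ and $\dim E-\dim V\le N$.

### 3.2 Theoretical Result

**Theorem 3.2.** With probability at least $1-\delta$, Algorithm 1 satisfies
$$\frac1M\sum_{i=1}^M\max_{a\in\mathcal A}\langle a,\hat\theta_i-\theta_i\rangle^2\le\widetilde O\Big(\frac{L_+^2}{n}\Big).$$
Hence $\widetilde O(L_+^2/\epsilon^2+kd)$ rounds make the left side at most $\epsilon^2$. Greedy recommendations then have $\mathrm{SR}\le2\epsilon$.

For intuition, take $k=1$ and $e^\kappa$ random actions. Let $L^2$ be the signal-to-noise ratio a task would obtain by always playing its best action. Pooled second moments locate that action when $L^2\gtrsim d\sqrt{\kappa/M}$, which favors small action sets. Power iteration across tasks succeeds when $L^2\gtrsim d^{3/2}/\sqrt{\kappa M}$, which favors large ones. The thresholds meet at $\kappa=\sqrt d$, where both equal $d^{5/4}/\sqrt M$.

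**Proof outline.** A run performs power iteration on the task covariance restricted to $V$. If that covariance has a large eigenvalue, the iterates grow until the projection onto $\mathcal C$ interferes. The projection error then reveals a signal direction, and removing it lowers a determinant. After amplification, the signal lies mostly in $V^\perp$, where the action set has small width. Pooled second moments can therefore guide the pivots. The proof is in Appendices A and B.

**Remark 3.3.** We make no claim of computational efficiency, and the logarithmic factors are not optimized.

## 4 Lower Bound and Cumulative Regret

**Theorem 4.1.** Let $T\ge d^2$. There is a finite subset $\mathcal A$ of the unit sphere such that every algorithm, on some instance with $|\theta_i|\le1$, has
$$\mathbb E\,\mathrm{SR}\ge\widetilde\Omega(L_-/\sqrt T).$$
Likewise, every algorithm has $\mathbb E\,\mathrm{Reg}\ge\widetilde\Omega(ML_-\sqrt T)$ on some such instance.

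The new term comes from a random code with about $e^{\sqrt d}$ actions. It dominates when $d^{3/2}\ll M\ll d^{5/2}/k^2$. Thus $Mk\sqrt T+d\sqrt{kMT}$ is unattainable on general action sets. The proof is in Appendices C and D.

**Theorem 4.2.** For $k=1$ and $T\ge d^2$, the minimax expected regret is
$$\widetilde\Theta\Big(\big(M+d\sqrt M+M^{3/4}d^{5/8}\big)\sqrt T\Big).$$

For example, when $M=d^2$, earlier results place the regret per task between $\sqrt T$ and $\sqrt{dT}$. The correct order is $d^{1/8}\sqrt T$. The proof is in Appendix E.

| Result | Setting | $L^2$ |
|---|---|---|
| Yang et al. (2021), lower bound | Ball, regret | $k^2+kd^2/M$ |
| Yang et al. (2022), upper bound | Ball, diverse unit-norm tasks | $k^2+kd^2/M$ |
| Hu et al. (2021), upper bound | General action sets | $kd+kd^2/M$ |
| Theorem 3.2, upper bound | Common action set, simple regret | $L_+^2$ |
| Theorem 4.1, lower bound | Common action set, both criteria | $L_-^2$ |
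| Theorem 4.2, both bounds | Common action set, regret, $k=1$ | $1+d^2/M+d^{5/4}/\sqrt M$ |

Table 1: Rates written as simple regret $L/\sqrt T$ or regret $ML\sqrt T$, without logarithms.

## 5 Related Work

**Multitask linear bandits.** Cella et al. (2023) study random contexts, and Lin and Moothedath (2026) develop an optimistic algorithm. Du et al. (2023) study pure exploration under task diversity. Duong et al. (2024, 2026) remove diversity when tasks arrive sequentially. Hu et al. (2021) conjectured that their bound is tight in a model allowing adversarially changing action sets. Our lower bound applies to that model, but our upper bounds require a fixed common set.

**Techniques.** Noisy power iteration was analyzed by Hardt and Price (2014). Related adaptive methods appear in low-rank bandits (Huang et al., 2021; Lattimore and Hao, 2021). For single-task pure exploration, Katz-Samuels et al. (2020) use Gaussian width, and Maiti et al. (2026) study the value of adaptivity. Our pivoting stage is a noisy pivoted Cholesky factorization.

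The lower bound draws on truncated likelihoods for adaptive PCA (Simchowitz et al., 2018). It also uses ideas from correlation bounds for Gap-Hamming (Chakrabarti and Regev, 2012) and from presampling (Unruh, 2007).

**Comparison to Ishfaq et al. (2024).** Their joint estimator bounds average error under fixed behavior policies. They obtain pointwise downstream guarantees through reachability, a comparison of pointwise and average error, and a task-relatedness condition. We retain pooling and the task-averaged guarantee. We obtain accuracy on every action by collecting further data, and we determine the cost of doing so.

## 6 Conclusion

We determined the minimax simple regret of concurrent multitask linear bandits on a common action set for every fixed rank, and the minimax cumulative regret for rank one. Both contain a term missing from earlier bounds. We have not closed the factor $k^{1/4}$ in that term, or determined cumulative regret for $k\ge2$. There, elimination leaves different action sets in different tasks, which Algorithm 1 does not handle.

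## Appendix A. Proof of the Upper Bound

### A.1 Supporting Lemmas

Define
$$\Sigma=\frac{P_VR_ZR_Z^\top P_V}{M},\qquad q_Z(a)=\frac{|R_Z^\top a|^2}{M},\qquad \sigma_Z^2=\max_{a\in\mathcal A}q_Z(a),\qquad D^2=\frac{L_+^2}{k}.$$
Neither $\|\Sigma\|$ nor $q_Z(a)$ increases during the algorithm. Below, "with high probability" means with failure probability at most $e^{-\iota/100}$.

**Lemma A.1 (Amplification).** If $\|\Sigma\|\le36$ after Step 1, then with high probability $\|\Sigma\|\le2\lambda$ after Step 2.

**Lemma A.2 (Pivoting).** If $\|\Sigma\|\le2\lambda$, then with high probability an epoch starting at $Z_0$ ends with $\sigma_Z^2\le\sigma_{Z_0}^2/2+\widetilde O(D^2)$.

### A.2 Proof of Theorem 3.2

In Step 1, $W$ has rank at most $k$, so $\|(I-P_0)Y\|\le\|G\|$. Consequently,
$$\|P_0Y-W\|\le2\|G\|,\qquad\|(I-P_0)W\|\le2\|G\|.$$

Suppose $M\le d\iota$. Lemma F.2 gives $\|G\|^2=\widetilde O(d)$. Since $P_0Y-W$ has rank at most $2k$, the error is at most $d\|P_0Y-W\|_F^2/(Mn)=\widetilde O(kd^2/(Mn))$.

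Now suppose $M>d\iota$. With high probability $\|G\|\le3\sqrt M$, so $\|\Sigma\|\le36$. Initially $\sigma_Z^2\le n$. Lemmas A.1 and A.2 therefore give $\sigma_Z^2=\widetilde O(D^2)$ after Step 3.

Let $Q$ project onto the row space of $R_Z$. For every action $a$, Cauchy–Schwarz gives
$$(R_Z^\top a)_i^2\le Q_{ii}|R_Z^\top a|^2\le Q_{ii}M\sigma_Z^2 .$$
Moreover, $\sum_iQ_{ii}\le k$. The final error matrix is $YP_Z-W=GP_Z-R_Z$, and $\|GP_Z\|_F^2=\widetilde O(dk)$ with high probability. Thus
$$n\sum_i\max_a\langle a,\hat\theta_i-\theta_i\rangle^2\le2d\|GP_Z\|_F^2+2kM\sigma_Z^2=\widetilde O(ML_+^2).$$
A union bound over these $O(\iota)$ events completes the proof. ∎

## Appendix B. Proofs of the Supporting Lemmas

### B.1 Proof of Lemma 3.1

Take $S$ from Lemma F.1. Polar decomposition and rotation invariance let us assume that $S$ is positive definite. Rescale it so that $\mathbb E\|Sg\|_{\mathcal K}=1$. Let $E$ be spanned by its eigenvectors with eigenvalue at least $\gamma$. Then $\gamma^2P_E\preceq S^2$ and $P_{E^\perp}\preceq\gamma^2S^{-2}$. Both claims follow from Lemma F.2(a). ∎

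### B.2 Proof of Lemma A.1

**The potential.** Let $\Psi=\log\det(I+\Sigma/\lambda)$, which initially lies in $[0,k\iota]$. Enlarging $Z$ cannot increase $\Psi$. By the cofactor formula, removing a unit vector $e$ from $V$ multiplies the determinant by
$$e^\top(I+\Sigma/\lambda)^{-1}e=1-e^\top\Sigma(\Sigma+\lambda I)^{-1}e.\tag{1}$$

We show that a run starting with $\|\Sigma\|>2\lambda$ lowers $\Psi$ by at least $\iota^{-7}$, with conditional probability at least $1/(8\iota^2)$. At most $k\iota^8$ such decreases are possible. A Chernoff bound over the $k\iota^{11}$ runs then proves the lemma.

**A good value of $\mu$.** Condition on everything used before the run. Let $\mu_j=\lambda(1+1/\iota)^j$, and let $m_j$ count the eigenvalues of $\Sigma$ that are at least $\mu_j$. Let $j^*$ be the last index with $m_{j^*}\ge1$.

Since $m_j\le k$, one of the $\lfloor\log_2k\rfloor+1$ indices preceding $j^*$ satisfies $m_{j+1}\ge m_j/2$. For large $C$, that index belongs to the grid and satisfies $\|\Sigma\|\le2\mu_j$. It is drawn with probability $\iota^{-2}$. Assume that it is, and put $B=\Sigma/\mu$.

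Let $\Pi$ and $\Pi'$ project onto the eigenvectors of $B$ with eigenvalues at least $1$ and $1+1/\iota$, respectively. Write $m=\operatorname{rank}\Pi$. Then $0\preceq B\preceq2I$ and $\operatorname{rank}\Pi'\ge m/2$.

We have $\Sigma(\Sigma+\lambda I)^{-1}\succeq B/3$. By (1), the run achieves the required decrease unless
$$|B^{1/2}e_t|^2\le3\iota^{-7}|e_t|^2\quad\text{at every step }t.\tag{2}$$
We exhibit an event of probability at least $1/8$ on which (2) is impossible.

**The dynamics.** If $h_t$ is the probe noise, then
$$f_t=\frac{R_Z^\top p_t}{M\mu}+\frac{(I-P_Z)h_t}{\sqrt M}.$$
The squared norm of the first term is $p_t^\top Bp_t/(M\mu)\le2r^2d/(M\mu)\le1$. Thus the loop is not left early if every $|h_t|\le2\sqrt M$.

Earlier runs used $Y_t$ only through products with vectors in $Z$, and $f_t\perp Z$. Lemma F.2(c) therefore gives
$$u_{t+1}=Bp_t+\xi_t,$$
where $\xi_t\sim N(0,\Sigma+9P_V)$ is independent of the past. After an early exit, extend the sequence $\xi_t$ by independent draws.

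Define
$$z_0=(I-\Pi)u_0,\qquad z_{t+1}=Bz_t+(I-\Pi)\xi_t,$$
$$s_0=B^{-1/2}\Pi u_0,\qquad s_{t+1}=Bs_t-B^{1/2}e_t+B^{-1/2}\Pi\xi_t,$$
with inverses taken on the range of $\Pi$. Induction gives $u_t=z_t+B^{1/2}s_t$.

The matrix $B$ is a contraction on $\ker\Pi$. Hence $z_t$ is Gaussian with covariance at most $(\iota^{22}+45\tau)P_V\preceq4\iota^{22}P_E$. Lemmas 3.1 and F.2, Markov's inequality, and a union bound show that, with probability $1-O(1/\iota)$,
$$z_t\in\mathcal C,\qquad|\Pi\xi_t|\le\iota^4\sqrt m,\qquad|h_t|\le2\sqrt M\quad\text{for all }t.\tag{3}$$

The Paley–Zygmund and Markov inequalities give, with probability at least $3/16-1/32$,
$$|\Pi'u_0|^2\ge\iota^{22}m/8,\qquad|\Pi u_0|^2\le32\iota^{22}m.$$
On this event, $|\Pi's_0|^2\ge\iota^{22}m/16\ge|s_0|^2/512$. Therefore
$$|s_0|\ge\iota^{11}\sqrt m/4,\qquad |Bs_0|\ge(1+2\iota^{-2})|s_0|.\tag{4}$$
Together, (3) and (4) have probability at least $1/8$.

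**Growth.** Suppose (2), (3), and (4) hold. Since $z_t\in\mathcal C$, the projection inequality gives $\langle e_t,z_t-p_t\rangle\le0$. Substituting $z_t-p_t=e_t-B^{1/2}s_t$ yields
$$|e_t|^2\le|B^{1/2}e_t|\,|s_t|.$$
Combining this with (2),
$$|B^{1/2}e_t|\le3\iota^{-7}|s_t|,\qquad|e_t|^2\le3\iota^{-7}|s_t|^2.\tag{5}$$

Put $\zeta=\iota^{-6}$ and $\rho_t=|Bs_t|/|s_t|$. Whenever $|s_t|\ge|s_0|$, equations (3)–(5) imply $|s_{t+1}-Bs_t|\le\zeta|s_t|$. Cauchy–Schwarz gives $|B^2s_t|\ge\rho_t^2|s_t|$. If also $\rho_t\ge1$, then
$$|s_{t+1}|\ge(\rho_t-\zeta)|s_t|,\qquad\rho_{t+1}\ge\frac{\rho_t^2-2\zeta}{\rho_t+\zeta}\ge\rho_t-3\zeta.$$

By induction, $\rho_t-\zeta\ge1+\iota^{-2}$ for every $t\le\tau$. Thus $|s_\tau|\ge e^{\iota/2}\ge10r\sqrt d$. Also $|B^{1/2}s_\tau|\ge|Bs_\tau|/\sqrt2\ge|s_\tau|/\sqrt2$. It follows that
$$|e_\tau|\ge|B^{1/2}s_\tau|-|z_\tau|-|p_\tau|\ge|s_\tau|/2,$$
which contradicts (5). ∎

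### B.3 Proof of Lemma A.2

**Accuracy of the scores.** Write $R=R_{Z_0}$, $\sigma=\sigma_{Z_0}$, $P=P_{V^\perp}$, $M'=M-\dim Z_0$, and $G_0=(Y-W)(I-P_{Z_0})$. The first two terms in $M\hat q(a)$ equal
$$|R^\top Pa|^2+2\langle R^\top Pa,G_0^\top Pa\rangle+\big(|G_0^\top Pa|^2-M'|Pa|^2\big).$$
We bound the errors uniformly in $a$, with high probability.

1. We have $|R^\top P_Va|^2\le2\lambda dM=\widetilde O(MD^2)$. Hence $|R^\top Pa|^2$ differs from $|R^\top a|^2$ by $\widetilde O(M(\sigma D+D^2))$.

2. The row space of $R$ has dimension at most $k$. On that space, $G_0$ has norm $\widetilde O(\sqrt d)$. The cross term is therefore $\widetilde O(d\sqrt M(\sigma+D))$, and $d/\sqrt M\le D$.

3. Since $\dim E-\dim V\le N$, the Gaussian width of $P\mathcal K$ is at most $C\gamma d\log(2d)+\sqrt{dN}=\widetilde O(\gamma d)$. Lemma F.3 bounds the term in parentheses by $\widetilde O(\gamma d\sqrt{Md}+d^2)=\widetilde O(MD^2)$.

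4. The algorithm uses $Y'$ only through products with the at most $k\iota$ new orthonormal directions of $Z$. Lemma F.2 gives $\|(Y'-W)(P_Z-P_{Z_0})\|=\widetilde O(\sqrt d)$ throughout the epoch. Replacing $Y'$ by $W$ changes $M\hat q(a)$ by $\widetilde O(d\sqrt M\sigma+d^2)$.

Finally, $Mq_Z(a)=|R^\top a|^2-|(P_Z-P_{Z_0})W^\top a|^2$. Thus, throughout the epoch,
$$\max_a|\hat q(a)-q_Z(a)|\le\widetilde O(\sigma D+D^2).\tag{6}$$

**Some pivot has a small residual.** With high probability, every probe has $|h|\le2\sqrt M$. Let $H=I+(d/M)R_Z^\top R_Z$. Then $0\le\log\det H\le k\log(1+dn)$.

Suppose a pivot $a$ has $q_Z(a)\ge64N$, and put $b=R_Z^\top a$. The probe noise has norm at most $|b|/4$. Moreover,
$$|H^{-1/2}b|^2\le M|a|^2/d\le|b|^2/64.$$
The new unit direction $f$ of $Z$ consequently satisfies
$$|H^{-1/2}f|\le\frac{1/8+1/4}{3/4}=\frac12.$$
By the cofactor formula, this pivot divides $\det H$ by at least four. That cannot happen $k\iota$ times.

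Some pivot therefore has $q_Z(a)<64N$. Since it maximizes $\hat q$, (6) gives
$$\sigma_Z^2\le64N+\widetilde O(\sigma D+D^2)\le\sigma^2/2+\widetilde O(D^2).$$
This bound persists until the epoch ends. ∎

## Appendix C. Proof of the Lower Bound

### C.1 Construction and Supporting Lemmas

In Appendices C and D, let $\iota=C\log(2dMT)$ with $C$ sufficiently large. The construction is for the range
$$M\ge d^{3/2},\qquad k\le\sqrt d,\qquad\sqrt d\ge2\iota.\tag{7}$$
Set
$$K=\lfloor e^{\sqrt d}\rfloor,\qquad\beta=\frac{\sqrt d}8,\qquad\alpha=\frac{kd^{1/4}}{\iota^2\sqrt M},\qquad\Delta^2=\frac{\alpha d}{\iota^2(T+1)}.$$
Then $\alpha\le\iota^{-2}$ and $\Delta\le1$.

Draw a code $X=(x_1,\dots,x_K)$ independently and uniformly from $\{\pm1\}^d$. The action set is $\{x_j/\sqrt d\}$, and we identify actions with codewords. Draw independent uniform indices $J_1,\dots,J_k$, and put $b_l=x_{J_l}$. Each task receives an independent uniform group $l_i\in[k]$ and sign $s_i$. Its parameter is
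$$\theta_i=s_i\Delta b_{l_i}/\sqrt d.$$
Write $x\sim b$, and call the two vectors *adjacent*, if $|\langle x,b\rangle|\ge\iota\sqrt d$.

Count the recommendations as one more round. Order the $m=M(T+1)$ pulls as $a_1,\dots,a_m$, and reveal each reward $y_t$ immediately. It suffices to consider deterministic algorithms, which may depend arbitrarily on $X$.

Fix $X,J_2,\dots,J_k$. Let $\mathbb P_b$ be the law of the history when $b_1=b$, for any $b\in\{\pm1\}^d$. Let $\mathbb Q$ be its law when the tasks in group 1 have parameter zero. Denote their likelihood ratio after $t$ pulls by $\mathcal L_t(b)$. Define
$$F_t(b)=\mathcal L_t(b)\,\mathbf 1\{a_s\not\sim b\text{ and }\mathcal L_s(b)\le e^\beta\text{ for all }s\le t\},$$
$$\Phi(b)=\sum_{t=1}^mF_{t-1}(b)\mathbf 1\{a_t\sim b\}.$$
The process $F_t(b)$ is a nonnegative $\mathbb Q$-supermartingale. Both $F_t$ and $\Phi$ are at most $e^\beta$.

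**Lemma C.1.** For every $b$, consider the event that some $t$ has $\mathcal L_t(b)>e^\beta$ while none of $a_1,\dots,a_t$ is adjacent to any of $b,b_2,\dots,b_k$. Its $\mathbb P_b$-probability is at most $2Me^{-\iota}+e^{-\beta/2}$.

**Lemma C.2.** Averaging also over $X,J_2,\dots,J_k$,
$$\mathbb E_{\mathbb Q}\,\frac1K\sum_{j=1}^K\Phi(x_j)\le Cm^2e^{-\iota}+Ce^{-\sqrt d/4}.$$

### C.2 Proof of Theorem 4.1

**The new term.** Assume (7). Consider the event that the first pull adjacent to any $b_l$ is adjacent to $b_1$. Given $b_1=b$, change of measure bounds its probability by $\mathbb E_{\mathbb Q}\Phi(b)$ plus the probability in Lemma C.1. After averaging, the two lemmas bound it by $1/(4k)$.

The same argument applies to every group. Thus, with probability at least $3/4$, no pull or recommendation is adjacent to any $b_l$.

For each task, this event and $s_i=1$ hold together with probability at least $1/4$. The best action then has mean $\Delta$, while the recommendation has mean at most $\Delta\iota/\sqrt d\le\Delta/2$. The Bayes simple regret is therefore at least $\Delta/8$.

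Since the algorithm could depend on $X$, some fixed code has this Bayes risk against every algorithm. Finally,
$$\Delta^2=\widetilde\Omega\Big(\frac{kd^{5/4}}{T\sqrt M}\Big).$$
When (7) fails, $kd^{5/4}/\sqrt M=\widetilde O(k^2+kd^2/M)$, so the remaining terms suffice.

**The remaining terms.** We use Assouad's argument. Take actions $\{\pm1/\sqrt p\}^p$ and a uniform parameter in $\{\pm c\}^p$ that affects at most $n'$ pulls. Set $c^2=p/(4n')$.

Changing one sign gives KL divergence at most $2n'c^2/p=1/2$. By Pinsker's inequality, each recommended coordinate is wrong with probability at least $1/4$. Each error costs $2c/\sqrt p$, so the expected suboptimality is at least $p/(4\sqrt{n'})$.

Apply this first with $(p,n')=(k,T)$ and independent tasks. Apply it again with $(p,n')=(d,T\lceil M/k\rceil)$ and $k$ groups of identical tasks. Both constructions have rank at most $k$, and $T\ge d^2$ ensures $|\theta_i|\le1$. They give $\Omega(k/\sqrt T)$ and $\Omega(d\sqrt{k/(MT)})$.

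Choose the construction with the largest of the three bounds. The cumulative bound follows because recommending a uniformly random past action gives $\mathbb E\,\mathrm{SR}=\mathbb E\,\mathrm{Reg}/(MT)$. ∎

## Appendix D. Proofs of the Supporting Lemmas in Appendix C

### D.1 Proof of Lemma C.1

Stop immediately before the first pull adjacent to any of $b,b_2,\dots,b_k$. Put $\mu_t(b)=\Delta\langle a_t,b\rangle/d$. Summing over the pulls of task $i$ so far, define
$$u_i(b)=\sum_t\mu_t(b)y_t,\qquad v_i(b)=\sum_t\mu_t(b)^2,\qquad c_i(b)=e^{-v_i(b)/2}\cosh u_i(b).$$
Averaging over the task's group and sign gives
$$\mathcal L(b)=\prod_i(1+w_i),\qquad w_i=\frac{c_i(b)-1}{1+\sum_{l\ge2}c_i(b_l)}.$$

For each of $b,b_2,\dots,b_k$, we have $v_i\le\alpha$ and $c_i\ge1-\alpha/2$. The denominator is thus at least $k/2$, and $w_i\ge-\alpha/k\ge-1/4$.

Each $w_i$ is a $\mathbb Q$-martingale, and a pull changes only one of them. Hence $\prod_i(1+2w_i)$ is a nonnegative martingale starting at one.

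Under $\mathbb P_b$, condition on the groups and signs. The reward means contribute at most $\alpha$ to $|u_i(b)|$. By the Gaussian martingale maximal inequality, the noise contributes at most $\sqrt{2\alpha\iota}$, for all tasks and times, except with probability $2Me^{-\iota}$.

Outside this exception, $|u_i(b)|\le2\sqrt{\alpha\iota}\le1$ and $c_i(b)\le1+4\alpha\iota$. Therefore $|w_i|\le\bar w:=8\alpha\iota/k$. Whenever these last inequalities hold,
$$\mathcal L(b)^2\le e^{2M\bar w^2}\prod_i(1+2w_i)\le e^{\beta/2}\prod_i(1+2w_i).$$

Let $S$ be the first time that they hold and $\mathcal L(b)>e^\beta$. Optional stopping gives
$$\mathbb P_b(S<\infty)\le e^{-\beta}\,\mathbb E_{\mathbb Q}[\mathcal L_S(b)^2;\,S<\infty]\le e^{-\beta/2}.$$
Adding the exceptional probability proves the lemma. ∎

### D.2 Proof of Lemma C.2

Let $\mathbb E_b$ average uniformly over the whole cube. Set
$$\eta=2e^{4-\iota},\qquad U_t=\mathbb E_bF_t(b),\qquad\nu_t(x)=\mathbb E_b[F_t(b)\mathbf 1\{x\sim b\}].$$
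Both $U_t$ and $\nu_t(x)$ are nonnegative $\mathbb Q$-supermartingales. Call $x$ *heavy at time $t$* if $\nu_t(x)>\eta(1+U_t)$. By Hoeffding's inequality, no point is heavy at time zero.

**Few points of the cube are heavy.** Let $p,q\le K^2$ be probability densities on the cube, with $p\le K$. Draw $b$ from $p$ and $x$ from $q$, independently. Put $\rho=\tanh(1/\sqrt d)$. We have
$$e^{\langle x,b\rangle/\sqrt d}=\cosh(1/\sqrt d)^d\prod_j(1+\rho x_jb_j).$$
Lemma F.4 gives
$$\mathbb E e^{\langle x,b\rangle/\sqrt d}\le e^{1/2}\|p\|_{1+\rho}\|q\|_{1+\rho}\le e^{1/2}K^{3\rho}\le e^4.$$
The same holds with the opposite sign. Hence $\Pr(x\sim b)\le\eta$.

Take $p=(1+F_t)/(1+U_t)\le K$. If the heavy set had measure greater than $K^{-2}$, its uniform density $q$ would give $\Pr(x\sim b)>\eta$. So the heavy set has measure at most $K^{-2}$, for every history.

**Passing to the code.** Fix the noise sequence, groups, signs, and $J_2,\dots,J_k$. These are independent of $X$. Also fix one of the $K^m$ possible sequences of action indices.

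Under $\mathbb Q$, the resulting history depends on at most $m+k$ codewords. Conditional on those codewords, all others are independent and uniform. The probability that at least $m+3$ of the others are heavy at a given time is at most
$$(K\cdot K^{-2})^{m+3}=K^{-m-3}.$$
Hoeffding's inequality also shows that, except with probability $K^{-m-3}$,
$$\frac1K\sum_j\Phi(x_j)\le\mathbb E_b\Phi(b)+e^\beta\Big(\frac{m+k}K+\sqrt{\frac{(m+3)\log K}K}\Big)\le\mathbb E_b\Phi(b)+e^{-\sqrt d/4}.\tag{8}$$

Take a union bound over index sequences and times. Outside an event of probability at most $K^{-2}$, the actual history satisfies (8), and at most $6m$ indices are heavy at each time.

**Bounding the mass found.** We have
$$\mathbb E_b\Phi(b)=\sum_{t=1}^m\nu_{t-1}(a_t).$$
Pulls of codewords that are not currently heavy contribute at most $2m\eta$ in expectation.

For the other pulls, let $S_j$ be the first time that $x_j$ is heavy. Only its first pull contributes, since $\nu_t(x_j)=0$ afterwards. Actions are predictable, so optional stopping bounds the expected contribution of these pulls by
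$$\mathbb E_{\mathbb Q}\sum_j\nu_{S_j}(x_j)\mathbf 1\{S_j<m\}.\tag{9}$$

Each predictive reward density is a mixture of unit-variance Gaussians with means in $[-1,1]$. Therefore $\mathcal L_t(b)/\mathcal L_{t-1}(b)\le e^{2|y_t|+1}$. If $S_j=t$, then
$$\nu_t(x_j)\le\eta(1+U_{t-1})e^{2|y_t|+1}.$$
The conditional expectation of the last factor is bounded by a constant, and $\mathbb E_{\mathbb Q}U_t\le1$.

Outside the exceptional event, (9) is thus at most $Cm^2\eta$. The exceptional event contributes at most $K^{-2}\cdot Ke^\beta$ to (9), and at most $K^{-2}e^\beta$ when averaging (8). Combining these bounds proves the lemma. ∎

## Appendix E. Proof of Theorem 4.2

The lower bound is Theorem 4.1. For the upper bound, write $\theta_i=w_ib$, and define
$$\Delta_i=\max_{a,a'}\langle a-a',\theta_i\rangle,\qquad\varphi(a,a')^2=\frac1M\sum_i\langle a-a',\theta_i\rangle^2.$$
Because the rank is one, $\varphi^*:=\max\varphi=(M^{-1}\sum_i\Delta_i^2)^{1/2}$. Choose confidence levels so that all estimates below hold together with probability at least $1-1/(MT)$. Failure adds at most two to the expected regret. Stop whenever the horizon is reached.

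**Finding an informative pair.** Apply Theorem 3.2 with $\epsilon=1,1/2,1/4,\dots$. Each call estimates $\varphi$ uniformly within $2\epsilon$. Stop when the estimated maximum is at least $10\epsilon$, and let $(a,a')$ attain it.

Then $\varphi^*\ge8\epsilon$ and $\varphi(a,a')\ge\varphi^*-4\epsilon\ge\varphi^*/2$. Rank one implies
$$|\langle a-a',\theta_i\rangle|\ge\Delta_i/2\quad\text{for every }i.$$

A call is made only if $\varphi^*\le24\epsilon$. Each of its rounds therefore costs at most $24M\epsilon$. Its total regret is
$$\widetilde O\big(M\min\{\epsilon T,L_+^2/\epsilon\}+Md\big)=\widetilde O(ML_+\sqrt T+Md).$$
There are $O(\log 2T)$ calls.

**Determining signs.** Divide the remaining time into blocks of lengths $m=2,4,8,\dots$. An undecided task plays $a$ and $a'$ equally often in each block. It becomes decided once a confidence interval for $\langle a-a',\theta_i\rangle$ excludes zero.

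A task that is undecided during a block of length $m$ has $\Delta_i=\widetilde O(m^{-1/2})$. Undecided tasks therefore contribute $\widetilde O(M\sqrt T)$ in total.

**Pooling tasks with the same sign.** At the start of each block, divide the decided tasks into two groups by sign. All tasks in a group $I$ rank the actions identically.

Starting from $\mathcal A$, scan the surviving actions with $n=1,2,4,\dots$, normalizing that set as in Section 2. Averaging over $I$ estimates the group's mean rewards uniformly within $\widetilde O(d/\sqrt{|I|n})$. Discard actions that trail the leader by more than twice this error.

An optimal action survives. During the scan with parameter $n$, the group's regret per round is at most $\min\{2|I|,\widetilde O(d\sqrt{|I|/n})\}$. The scan lasts $\widetilde O(n+d)$ rounds. Summing over scans, blocks, and the two groups gives $\widetilde O(d\sqrt{MT}+Md)$.

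Since $T\ge d^2$, the three contributions sum to $\widetilde O(ML_+\sqrt T)$. ∎

## Appendix F. Auxiliary Lemmas

**Lemma F.1 (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989).** Every symmetric convex body $\mathcal K\subset\mathbb R^d$ admits an invertible matrix $S$ with
$$\mathbb E\|Sg\|_{\mathcal K}\cdot\mathbb E\max_{x\in\mathcal K}\langle x,S^{-\top}g\rangle\le Cd\log(2d).$$

**Lemma F.2 (Standard Gaussian facts).** Let $G$ be a $d\times m$ standard Gaussian matrix.

(a) The expectation of any seminorm of a centered Gaussian vector is nondecreasing in its covariance.

(b) With probability at least $1-e^{-t^2/2}$, we have $\|G\|\le\sqrt d+\sqrt m+t$. With the same probability, a standard Gaussian vector in $\mathbb R^m$ has norm at most $\sqrt m+t$.

(c) Let $f_1,f_2,\dots$ be orthonormal, with each $f_j$ chosen using only $Gf_1,\dots,Gf_{j-1}$ and independent randomness. Given that information, $Gf_j\sim N(0,I_d)$.

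**Lemma F.3 (Liaw et al., 2017).** Let $G$ be as above. Let $S\subset\mathbb R^d$ be symmetric, with radius at most $\sqrt d$ and Gaussian width $w=\mathbb E\sup_{x\in S}\langle x,g\rangle$. With probability at least $1-2e^{-\iota}$,
$$\sup_{x\in S}\big||G^\top x|-\sqrt m\,|x|\big|\le C(w+\sqrt{d\iota}).$$

**Lemma F.4 (Two-function hypercontractivity; O'Donnell, 2014).** For $\rho\in[0,1]$, functions $p,q$ on $\{\pm1\}^d$, and independent uniform $x,b$,
$$\mathbb E\Big[p(b)q(x)\prod_j(1+\rho x_jb_j)\Big]\le\|p\|_{1+\rho}\|q\|_{1+\rho},$$
where the norms are taken under the uniform distribution.
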